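# Sharp Weights in Decomposition Bounds for Linear Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the subproblem weights can be when the log-partition function of the linear ordering model is upper-bounded by decomposition to pairs of items. A second-order expansion gives a necessary condition: a weighted Laplacian of the comparison graph must have no eigenvalue above 1. We prove that this condition is also sufficient for uniform weights on the complete graph and for arbitrary weights on bipartite graphs. In particular, the largest valid uniform weight for all pairs of $n$ items is $3/(n+1)$, whereas the Gaussian Brascamp–Lieb inequality gives $2/n$. For arbitrary graphs, we prove that the condition implies a quadratic relaxation of the bound, with a relative loss that vanishes as the weights become small.

## 1. Introduction

Wainwright, Jaakkola and Willsky [12] bounded the log-partition function of a Markov random field (MRF) by a convex combination of tractable subproblems. Werner [13] extended this construction to general discrete exponential families. He proposed distributions over permutations, including the weighted Linear Ordering Problem, as a possible application beyond MRFs, but did not work this case out. He also observed [13, §6.2] that every subproblem contributes a constant to the bound, even if its parameters are zero.

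Once this constant is subtracted, larger weights give better bounds, and the weights need not sum to 1. This text asks how large they can be in the linear ordering family.

### 1.1. The linear ordering family

Let $(V,E)$ be a graph on $n$ items. For a linear ordering $\pi$ of $V$, let $\phi_{uv}(\pi)=1$ if $u$ precedes $v$ and $\phi_{uv}(\pi)=-1$ otherwise. The parameters satisfy $\theta_{vu}=-\theta_{uv}$, and

$$\theta\phi(\pi)=\sum_{\{u,v\}\in E}\theta_{uv}\phi_{uv}(\pi).$$

The family consists of the distributions proportional to $\exp\theta\phi(\pi)$. In statistics it is called the Babington Smith model, and finding its mode is the Linear Ordering Problem. We normalize the log-partition function so that $F(0)=0$:

$$F(\theta)=\log\frac1{n!}\sum_\pi\exp\theta\phi(\pi).$$

### 1.2. Valid weights

The subproblem that keeps a single edge $e$ has log-partition function $\log\cosh\theta_e$. We call $\rho\in(0,1]^E$ *valid* if

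$$F(\theta)\le\sum_{e\in E}\rho_e\log\cosh(\theta_e/\rho_e)\qquad\forall\theta\in\mathbb R^E.\tag{1}$$

By Jensen's inequality, weights that sum to 1 are valid.

For the zero-field Ising model, the same question has a polyhedral answer, the forest polytope. Sufficiency follows from [12]. Necessity follows by sending the couplings inside a vertex set to $+\infty$. We are looking for the counterpart of this polytope for orderings.

Several known inequalities apply, because a uniform ordering is obtained by sorting independent variables. Finner's inequality [8] shows that $\rho$ is valid if $\sum_{e\ni v}\rho_e\le1$ for every $v$. On the complete graph this gives $\rho_e=1/(n-1)$. The Gaussian Brascamp–Lieb inequality, in the form of Chen, Dafnis and Paouris [7], improves this to $2/n$, the best value we know how to extract from earlier work.

For triangle-free graphs, the inequality of Sah, Sawhney, Stoner and Zhao [11, Theorem 1.12] bounds $F$ by a sum of edge terms. The form of each term is fixed by the vertex degrees, so it does not describe the set of valid weights. The sharp inequalities on permutations in [3, 5] concern the positions of single items rather than comparisons. In information theory, the set of valid weights is called the hypercontractivity ribbon of the variables $\phi_e$ [1].

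### 1.3. Contributions

Expanding (1) at $\theta=0$ gives a spectral necessary condition, which we call the *variance test* (§3.1). We prove the following converses.

- **Complete graph.** For uniform weights the test is sufficient. The largest valid uniform weight is $3/(n+1)$ (Theorem 2).
- **Bipartite graphs.** The test is sufficient for arbitrary weights, so it determines the whole valid set (Theorem 4).
- **Arbitrary graphs.** The test implies the quadratic relaxation of (1), after each $1/\rho_e$ is increased by a logarithmic term (Theorem 5).

We do not settle whether the test implies (1) itself for all weights on all graphs.

## 2. Notation

Fix an orientation of the edges and let $B\in\mathbb R^{V\times E}$ be the signed incidence matrix. The Laplacian with edge weights $w$ is $L(w)=B\operatorname{diag}(w)B^\top$. The semidefinite order is denoted by $\preceq$. The net score of item $u$ is $a_u=\sum_{v:\{u,v\}\in E}\theta_{uv}$. For $q>0$ and $|m|\le1$, put

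$$C(t,q)=\frac{\log\cosh qt}{q},\qquad \psi(m)=\frac{1+m}2\log(1+m)+\frac{1-m}2\log(1-m).$$

The terms in (1) are $C(\theta_e,1/\rho_e)$. For $\kappa>0$ we have

$$C(t,q)=\max_{|m|\le1}\,[tm-\psi(m)/q],\qquad C(\kappa t,q)=\kappa\,C(t,\kappa q).\tag{2}$$

## 3. Properties of the family and its subproblems

### 3.1. The variance test

We begin with what follows from standard arguments.

**Theorem 1.** *Every valid $\rho$ satisfies*

$$L(w)\preceq I,\qquad\text{where } w_e=\frac{\rho_e}{3-\rho_e}.\tag{3}$$

*If $\rho\in(0,1]^E$ satisfies (3), then $\frac23\rho$ is valid.*

*Proof.* Under the uniform distribution, comparisons of disjoint pairs are independent, and $\mathbb E\,\phi_{uv}\phi_{uv'}=1/3$ for $v\ne v'$. Hence

$$\operatorname{Var}\theta\phi=\frac13\sum_e\theta_e^2+\frac13\sum_ua_u^2.$$

The second-order terms of (1) require this to be at most $\sum_e\theta_e^2/\rho_e$. That is, $\sum_ua_u^2\le\sum_e\theta_e^2/w_e$ for all $\theta$, which is (3).

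By [7, Theorem 1], jointly Gaussian standard variables $g_e$ with covariance matrix $\preceq\operatorname{diag}(q_e)$ satisfy

$$\mathbb E\prod_ef_e(g_e)\le\prod_e(\mathbb Ef_e(g_e)^{q_e})^{1/q_e}$$

for all measurable $f_e\ge0$. Generate $\pi$ by sorting independent standard Gaussians, and let $g_e$ be their normalized differences. The covariance matrix is $B^\top B/2$, so $\rho'$ is valid whenever $L(\rho')\preceq2I$. Finally, $\frac23\rho_e\le2w_e$. ∎

A second-order test is not sufficient in general exponential families. In the Ising model the edge functions are uncorrelated at $\theta=0$, so the test accepts all of $(0,1]^E$.

### 3.2. Removing an item

Let $F_u$ denote $F(\theta)$ for the graph with item $u$ deleted. Conditioning on the first item of $\pi$, or on the last one, gives

$$e^{F(\theta)}=\frac1n\sum_ue^{a_u+F_u}=\frac1n\sum_ue^{-a_u+F_u}.\tag{4}$$

Our exact results follow from (4) by induction. Deleting an item allows larger weights on the remaining edges, so we need to know how $C$ depends on $q$.

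The Langevin function $\Lambda(t)=\coth t-1/t$ is increasing and concave for $t>0$. These properties are the classical inequalities $\sinh t\ge t$ and $\cosh t\le(\sinh t/t)^3$. Since $\log\cosh t=\int_t^{2t}\Lambda$, we have

$$C(t,q)=|t|\int_1^2\Lambda(q|t|\xi)\,d\xi.$$

Therefore **$C(t,q)$ is nondecreasing and concave in $q$**, and

$$C(t,1)\le t\Lambda(3t/2)\qquad(t>0).\tag{5}$$

### 3.3. Splitting entropy into pairs

For $x,y,z>0$, let $W(x,y,z)$ be $(x-y)^2$ times the second divided difference of $r\mapsto r\log r$ at $x,y,z$. With $\gamma_z(x)=(x\log x-z\log z)/(x-z)$, extended by continuity, this reads

$$W(x,y,z)=(x-y)[\gamma_z(x)-\gamma_z(y)]=\int_0^\infty\frac{(x-y)^2\,s\,ds}{(s+x)(s+y)(s+z)}.\tag{6}$$

The integral form follows from $r\log r=\int_0^\infty(\frac r{1+s}-\frac r{r+s})\,ds$. The Hermite–Genocchi formula gives a third form,

$$W(x,y,z)=\frac12\,\mathbb E\,\frac{(x-y)^2}{\xi_1x+\xi_2y+\xi_3z},$$

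where $\xi$ is uniform on the probability simplex. Thus $W$ is jointly convex, homogeneous of degree 1, and symmetric in $x,y$.

If $\alpha$ is a probability vector, $h_i>0$ and $z=\sum_i\alpha_ih_i$, then

$$\sum_i\alpha_ih_i\log h_i-z\log z=\sum_{i<j}\alpha_i\alpha_jW(h_i,h_j,z).\tag{7}$$

Indeed, both sides equal the covariance of $h_i$ and $\gamma_z(h_i)$ under $\alpha$.

The next lemma compares one term of (7) with one subproblem.

**Lemma 1.** *For $x,y,z>0$ and $t\in\mathbb R$,*

$$t(x-y)-\tfrac13W(x,y,z)\le\begin{cases}(x+y)\,C\!\left(t,1+\frac z{x+y}\right)&\text{if }2z\le x+y,\\[2pt](x+y-2z)\,C(t,1)+2z\,C(t,\tfrac32)&\text{if }2z\ge x+y.\end{cases}$$

*Proof.* In appendix A.

## 4. Decomposition to pairs

### 4.1. Complete graph

**Theorem 2.** *On the complete graph with $n\ge2$ items, every $\theta$ satisfies*

$$F(\theta)\le\frac3{n+1}\sum_{u<v}\log\cosh\frac{(n+1)\theta_{uv}}3.\tag{8}$$

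*No uniform weight greater than $3/(n+1)$ is valid.*

*Proof.* The unweighted Laplacian has largest eigenvalue $n$, so the second claim follows from (3).

We prove (8) by induction, starting from the trivial case $n=1$. Put $h_u=\exp[a_u+F_u-F(\theta)]$. By (4), $\sum_uh_u=n$, and therefore

$$F(\theta)=\frac1n\sum_uh_u\,(a_u+F_u-\log h_u).$$

The induction hypothesis gives $F_u\le\sum_{e\not\ni u}C(\theta_e,n/3)$. Using (7) with $\alpha_u=1/n$, we obtain

$$F(\theta)\le\sum_{u<v}\left[\frac{\theta_{uv}(h_u-h_v)}n-\frac{W(h_u,h_v,1)}{n^2}+\Big(1-\frac{h_u+h_v}n\Big)C\Big(\theta_{uv},\frac n3\Big)\right].$$

Fix a pair, and put $t=n\theta_{uv}/3$ and $H=h_u+h_v\le n$. By (2), the term of this pair equals $3Q/n^2$, where

$$Q=t(h_u-h_v)-\tfrac13W(h_u,h_v,1)+(n-H)\,C(t,1).$$

Lemma 1 with $z=1$ yields

$$Q\le\begin{cases}H\,C(t,1+1/H)+(n-H)\,C(t,1)&\text{if }H\ge2,\\ 2\,C(t,3/2)+(n-2)\,C(t,1)&\text{if }H\le2.\end{cases}$$

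In both cases, concavity of $C(t,\cdot)$ gives $Q\le nC(t,1+1/n)$. The term of the pair is thus at most $\frac3nC(t,1+1/n)=C(\theta_{uv},(n+1)/3)$. ∎

### 4.2. Bipartite graphs

We first prove a sufficient condition for any graph, in which every item divides a unit budget among its edges. The induction needs the following inequality for one edge.

**Lemma 2.** *Let $A,A'>0$ and $\theta\in\mathbb R$. Let $\ell$ be an affine function with $\ell(q)\ge C(\theta,q)$ for all $q>0$. Put*

$$X=\ell\Big(\frac{A+2A'}3\Big),\qquad X'=\ell\Big(\frac{2A+A'}3\Big),$$

$$h=e^{-AX}\cosh A\theta,\qquad h'=e^{-A'X'}\cosh A'\theta.$$

*Then $h/A+h'/A'\le1/A+1/A'$.*

*Proof.* Let $N=A+A'$ and $z=(A'h+Ah')/N$. We must show that $z\le1$. By symmetry, assume $A\ge A'$. Then $X'\ge C(\theta,A')$ by monotonicity of $C$, so $h'\le1$. If $h\le h'$, we are done. Otherwise $2z\le h+h'$.

Define

$$h_\pm=e^{A(\pm\theta-X)},\qquad h'_\pm=e^{A'(\mp\theta-X')},\qquad z_\pm=\frac{A'h_\pm+Ah'_\pm}N.$$

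Their averages over the two signs are $h$, $h'$ and $z$. By (7) with weights $A'/N$ and $A/N$,

$$\frac N{AA'}\,z_\pm\log z_\pm=\pm\theta(h_\pm-h'_\pm)-\frac{W(h_\pm,h'_\pm,z_\pm)}N-h_\pm X-h'_\pm X'.$$

Exchange the first two arguments of $W$ in the equation with the minus sign, and average the two equations. Put $x=(h_++h'_-)/2$ and $y=(h'_++h_-)/2$. Convexity of $W$ and of $z\log z$ gives

$$\frac N{AA'}\,z\log z\le\Big[\theta(x-y)-\frac{W(x,y,z)}N\Big]-(hX+h'X').$$

Since $x+y=h+h'\ge2z$, the first case of Lemma 1 applies with $t=N\theta/3$. It bounds the square bracket by $(h+h')C(\theta,\bar q)$, where

$$\bar q=\frac N3\Big(1+\frac z{h+h'}\Big)=\frac{h(A+2A')+h'(2A+A')}{3(h+h')}.$$

Because $\ell$ is affine, $hX+h'X'=(h+h')\ell(\bar q)$. Hence $z\log z\le0$. ∎

**Theorem 3.** *Let $(V,E)$ be any graph. Let numbers $A_{ve}>0$, given for $v\in e\in E$, satisfy*

$$\sum_{e\ni v}1/A_{ve}\le1\qquad\forall v\in V.\tag{9}$$

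*For $e=\{u,v\}$, put $q_e=(1+A_{ue}+A_{ve})/3$. Then the weights $\rho_e=1/q_e$ are valid.*

The strategy of deleting a vertex and then splitting the inequality over edges is also used in [11]. That result corresponds to triangle-free graphs with $A_{ve}$ equal to the degree of $v$. Here we first optimize the budgets, and the optimality conditions make the splitting possible.

*Proof.* We use induction on $n$. The empty graph is trivial. Deleting isolated items does not change $F$, so assume there are none.

Fix $\theta$ and $\varepsilon>0$. Let $U$ be the minimum of $\sum_e[C(\theta_e,q_e)+\varepsilon q_e]$ over all $A$ satisfying (9). It suffices to show that $F(\theta)\le U$, since $\varepsilon$ is arbitrary. The objective is coercive and strictly increasing in each $A_{ve}$. Hence the minimum is attained, with equality in (9). From now on, $A$ is a minimizer.

Let $\ell_e$ be the tangent to $q\mapsto C(\theta_e,q)+\varepsilon q$ at $q_e$, and denote its slope by $3k_e$. Then $\ell_e\ge C(\theta_e,\cdot)$ and $U=\sum_e\ell_e(q_e)$. The Lagrange conditions say that $k_eA_{ve}^2$ is the same for all $e\ni v$. Together with equality in (9), this gives

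$$\frac1{A_{ve}}\sum_{f\ni v,\ f\ne e}k_fA_{vf}=k_e(A_{ve}-1).\tag{10}$$

Delete an item $u$. For each edge $e=\{u,v\}$, multiply the remaining numbers $A_{vf}$ at $v$ by $1-1/A_{ve}$. This factor is positive whenever $v$ has another edge, and the new numbers satisfy (9). The induction hypothesis, the tangent bounds and (10) yield

$$F_u\le U-\sum_{e\ni u}X_{ue},$$

where, for $e=\{u,v\}$,

$$X_{ue}=\ell_e(q_e)+k_e(A_{ve}-1)=\ell_e\Big(\frac{A_{ue}+2A_{ve}}3\Big).$$

Jensen's inequality with weights $1/A_{ue}$ now gives

$$e^{\pm a_u+F_u-U}\le\sum_{e=\{u,v\}}\frac1{A_{ue}}\exp[A_{ue}(\pm\theta_{uv}-X_{ue})].$$

Average over the two signs and sum over $u$. By (4), and by Lemma 2 applied to each edge,

$$n\,e^{F(\theta)-U}\le\sum_e\sum_{u\in e}\frac{e^{-A_{ue}X_{ue}}\cosh(A_{ue}\theta_e)}{A_{ue}}\le\sum_e\sum_{u\in e}\frac1{A_{ue}}=n.\qquad∎$$

**Theorem 4.** *On a bipartite graph, $\rho\in(0,1]^E$ is valid if and only if it satisfies (3).*

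*Proof.* Necessity is Theorem 1. Assume (3). Changing signs on one side of the bipartition shows that $L(w)$ is similar to the signless Laplacian, whose entries are nonnegative. The Perron vectors of its connected components give numbers $g_u>0$ with

$$\sum_{e=\{u,v\}}w_e(g_u+g_v)\le g_u\qquad\forall u\in V.$$

Thus $A_{ue}=g_u/[w_e(g_u+g_v)]$ satisfies (9). Moreover, $A_{ue}+A_{ve}=1/w_e=3/\rho_e-1$. So $q_e=1/\rho_e$ and Theorem 3 applies. ∎

Unlike the forest polytope, this set need not be polyhedral. For a path with two edges it is given by $(1/\rho_1-1)(1/\rho_2-1)\ge1/9$. This smallest case is Bonami's two-point inequality [2] with correlation $1/3$.

### 4.3. Arbitrary graphs

Since $\log\cosh t\le t^2/2$, inequality (1) implies the quadratic bound $F(\theta)\le\frac12\sum_e\theta_e^2/\rho_e$. Condition (3) is necessary for this relaxation too. We show that it is nearly sufficient on every graph.

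**Theorem 5.** *If $\rho\in(0,1]^E$ satisfies (3), then every $\theta$ satisfies*

$$F(\theta)\le\frac12\sum_e\Big(\frac1{\rho_e}+800\log\frac2{\rho_e}\Big)\theta_e^2.$$

We have not optimized the constant 800. The proof generates orderings by sorting variables with the logistic density $f_0(r)=e^{-r}/(1+e^{-r})^2$. Call a probability density $f$ *regular* if $f/f_0$ lies between two positive constants. Let $\hat f$ be its distribution function and let $D(f)=\int f\log(f/f_0)$. Put

$$m(f,g)=\iint\operatorname{sgn}(r'-r)f(r)g(r')\,dr\,dr',\qquad K(f,g)=2\int(\hat f-\hat f_0)(\hat g-\hat f_0)\,dr.$$

**Lemma 3.** *Regular densities satisfy $D(f)+D(g)-K(f,g)\ge\frac32m(f,g)^2$.*

*Proof.* In appendix A.

For $f=g$, this is the axially symmetric case of the logarithmic Hardy–Littlewood–Sobolev inequality on the sphere [6]. We need the additional term in $m(f,g)$. To pass from independent to dependent variables, we condition on a random subset of them, an idea taken from [9, 10].

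*Proof of Theorem 5.* The matrix $P=I-L(w)$ is positive semidefinite, has nonnegative entries, and has unit row sums. Given regular densities $f_v$, multiply Lemma 3 for $(f_u,f_v)$ by $P_{uv}/2$ and sum over all $u,v$. The matrix $(K(f_u,f_v))$ is a Gram matrix, so its inner product with $P$ is nonnegative. Hence

$$\sum_vD(f_v)\ge\frac32\sum_{e=\{u,v\}}w_e\,m(f_u,f_v)^2.\tag{11}$$

Let $R\in\mathbb R^V$ have density $\exp[\theta\phi(\pi(r))-F(\theta)]\prod_vf_0(r_v)$, where $\pi(r)$ sorts the coordinates increasingly. Put $\mu=\mathbb E\phi(\pi(R))$. The relative entropy of $R$ with respect to $\prod_vf_0$ is $\mathcal D=\theta\mu-F(\theta)$.

Independently of $R$, let $T$ contain each item independently with probability $s$. Let $f_v^T$ be the conditional density of $R_v$ given $R_{T\setminus\{v\}}$, which is regular. Define

$$d(s)=\sum_v\mathbb E\,D(f_v^T),\qquad I_{uv}(s)=\mathbb E_T\,I(R_u;R_v\mid R_{T\setminus\{u,v\}}),$$

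where $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information. The chain rule, applied in the order given by independent uniform labels in $[0,1]$, shows that $\mathcal D=\int_0^1d(s)\,ds$. Differentiating the polynomial $d$ gives $d'(s)=2\sum_{u<v}I_{uv}(s)$. Integration by parts then yields

$$\mathcal D=\int_0^1\big[2(1-s)d(s)+s(1-s)d'(s)\big]ds.$$

For $e=\{u,v\}$, let $M_e(s)=[\mathbb E\,m(f_u^T,f_v^T)^2]^{1/2}$. Applying (11) to each realization of $(T,R)$, we get

$$\mathcal D\ge\sum_e\int_0^12(1-s)\Big[\frac32w_eM_e(s)^2+sI_e(s)\Big]ds.\tag{12}$$

Next we compare $\mu_e$ with $M_e$. Let $S=T\setminus\{u,v\}$. By Pinsker's and Jensen's inequalities, each of the quantities

$$|\mu_{uv}-\mathbb E\,m(f_u^S,f_v^S)|,\qquad\mathbb E\|f_u^T-f_u^S\|_1,\qquad\mathbb E\|f_v^T-f_v^S\|_1$$

is at most $\sqrt{2I_e}$. Since $m$ is 1-Lipschitz in each argument for the $L^1$ norm, $|\mu_e|\le M_e+\sqrt{18I_e}$. By Cauchy–Schwarz,

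$$\mu_e^2\le\Big(\frac2{3w_e}+\frac{18}s\Big)\Big(\frac32w_eM_e^2+sI_e\Big).$$

So (12) gives $\mathcal D\ge\frac12\sum_e\tilde\rho_e\mu_e^2$, where

$$\tilde\rho_e=\int_0^1\frac{6w_e\,s(1-s)}{s+27w_e}\,ds.$$

It follows that $F(\theta)=\theta\mu-\mathcal D\le\frac12\sum_e\theta_e^2/\tilde\rho_e$.

It remains to estimate $\tilde\rho_e$. Since $w_e\le1/2$, we have $\tilde\rho_e\ge w_e/(1+27w_e)\ge2w_e/29$. Also,

$$1-\frac{\tilde\rho_e}{3w_e}=\int_0^1\frac{54w_e(1-s)}{s+27w_e}\,ds\le54w_e\log\Big(1+\frac1{27w_e}\Big).$$

Divide by $\tilde\rho_e$ and use $3w_e\ge\rho_e$. This gives $1/\tilde\rho_e\le1/\rho_e+783\log(2/\rho_e)$. ∎

### 4.4. Summary of the section

**Uniform weights.** Let $E\ne\emptyset$, let $\lambda$ be the largest eigenvalue of the unweighted Laplacian, and let $\rho^*$ be the largest valid uniform weight. The proof of Theorem 1 gives $2/\lambda\le\rho^*\le3/(\lambda+1)$. Theorems 2 and 4 show that

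$$\rho^*=\frac3{\lambda+1}$$

for bipartite graphs and for graphs with $\lambda=n$, such as complete multipartite graphs. On large square grids $\rho^*$ tends to $1/3$, whereas the weights from [7] and [8] tend to $1/4$.

**Entropy.** By (2) and the usual duality between such inequalities and entropy bounds [4], $\rho$ is valid if and only if

$$H(p)\le\log n!-\sum_e\rho_e\,\psi(\mu_e)$$

for every distribution $p$ on orderings, with entropy $H(p)$ and mean parameters $\mu$. Thus Theorem 2 says that

$$H(p)\le\log n!-\frac3{n+1}\sum_{u<v}\psi(\mu_{uv}),$$

and the constant is the best possible for every $n\ge2$.

**Concentration.** Let $\sigma^2$ be the least number such that $F(\theta)\le\frac12\sigma^2\sum_e\theta_e^2$ for all $\theta$. This is the optimal sub-Gaussian constant for weighted inversion counts of a uniform permutation. Theorem 5 and the variance test give, on every graph with an edge,

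$$\sigma^2=\lambda/3+O(\log\lambda).$$

The Gaussian inequality gives only $\sigma^2\le\lambda/2$. On complete and bipartite graphs, $\sigma^2=(\lambda+1)/3$ exactly.

## 5. Conclusion

For linear orderings, the weights of the pair subproblems can sum to about $3n/2$, rather than to 1 as in Jensen's inequality. In the cases solved exactly, the obstruction to larger weights differs from that in the Ising model. The Ising constraints come from zero temperature and form a polytope. The constraints for orderings come from infinite temperature and are spectral.

We conjecture that (3) implies (1) on every graph. Our induction does not prove this, even for non-uniform weights on the complete graph. In that generality we have only the factor $2/3$ of Theorem 1 and the quadratic bound of Theorem 5.

## A. Proofs of Lemmas 1 and 3

*Proof of Lemma 1.* By (7), $W(1+m,1-m,1)=4\psi(m)$.

**Case $2z\le x+y$.** By homogeneity, assume $x=1+m$, $y=1-m$ and $z\le1$. By (6),

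$$(2+z)W(x,y,z)-3W(x,y,1)=4m^2(1-z)\int_0^\infty\frac{s(2-s)}{(s+1)^4}\,\chi(s)\,ds,$$

where

$$\chi(s)=\frac{(s+1)^2}{(s+1)^2-m^2}\cdot\frac{s+1}{s+z}$$

is nonincreasing. Since $\int_0^\infty s(2-s)(s+1)^{-4}ds=0$, we may replace $\chi(s)$ with $\chi(s)-\chi(2)$. The integrand is then nonnegative. Hence $\frac13W(x,y,z)\ge2\psi(m)/(1+z/2)$, and the claim follows from (2).

**Case $2z\ge x+y$.** The claim is trivial for $t=0$. By symmetry and homogeneity, assume $t>0$ and $z=1$. Write $x=S+d$ and $y=S-d$, so that $S\le1$.

The function $\Omega(S,d)=W(S+d,S-d,1)$ is convex. We use its tangent plane at $(1,m)$, where $m=\tanh\tau$ and $\tau=3t/2$. At this point, $\Omega=4\psi(m)$ and $\partial_d\Omega=4\tau$. From $\gamma_1'(1+m)=[m-\log(1+m)]/m^2$ we get

$$\partial_S\Omega=2m[\gamma_1'(1+m)-\gamma_1'(1-m)]=4(1-\tau/m)=-4\tau\Lambda(\tau).$$

Since $\psi(m)=\tau m-\log\cosh\tau$, the tangent plane bound reads

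$$\tfrac13\Omega(S,d)\ge2td-2C(t,\tfrac32)+2(1-S)\,t\Lambda(3t/2).$$

By (5), the last term is at least $2(1-S)C(t,1)$. This is the claim. ∎

*Proof of Lemma 3.* We have $f_0=\hat f_0(1-\hat f_0)$, $(\log f_0)'=1-2\hat f_0$ and $\int f_0\log f_0=-2$. Integration by parts, justified by regularity, gives

$$D(f)=\int f\log f+2+\int(\hat f-\hat f_0)(1-2\hat f_0).$$

Therefore

$$D(f)+D(g)-K(f,g)=2+\int\big[f\log f+g\log g+\hat f+\hat g-2\hat f\hat g\big]dr.\tag{13}$$

Change variables to $t=(\hat f+\hat g)/2\in(0,1)$. Put

$$z=(\hat f-\hat g)/2,\qquad\nu=(f+g)/2,\qquad\omega=t(1-t).$$

From now on, derivatives and integrals are with respect to $t$. We have $z(0)=z(1)=0$, $f=\nu(1+z')$ and $g=\nu(1-z')$. The right-hand side of (13) becomes

$$2+2\int\Big[\psi(z')+\log\nu+\frac{\omega+z^2}\nu\Big].$$

Minimize pointwise over $\nu$ and use $\int\log\omega=-2$. This shows that (13) is at least

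$$J=\int2\psi(z')+\int2\log(1+z^2/\omega).$$

Let $b=6\int z$. Integration by parts gives $m(f,g)=4\int z=2b/3$, so $|b|\le3/2$. It remains to show that $J\ge2b^2/3$.

Write $z=b\omega+\zeta$. Then $\zeta$ has mean zero and vanishes at both ends. Put $s=\omega'=1-2t$, $\eta^2=\int\zeta'^2$ and $\beta=\int s^3\zeta'$. We have

$$\int s\zeta'=0,\qquad\int\omega\zeta=-\frac\beta{24},\qquad\beta^2\le\frac{4\eta^2}{175},\qquad\int\zeta^2\le\frac{\eta^2}{4\pi^2}.$$

The two equalities follow by integration by parts. The third relation is Cauchy–Schwarz applied to $s^3-\frac35s$ and $\zeta'$. The last is Wirtinger's inequality.

For the first part of $J$, use $2\psi(p)\ge p^2+p^4/6+p^6/15$ together with

$$\int z'^2=\frac{b^2}3+\eta^2,\qquad\int z'^4\ge\frac{b^4}5+4b^3\beta,\qquad\int z'^6\ge\Big(\frac b3\Big)^6\Big(\frac{11}5\Big)^5\ge\frac{b^6}{15}.$$

The second relation is the tangent bound for the fourth power at $bs$. The third is Hölder's inequality applied to $\int sz'=b/3$.

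For the second part of $J$, use $\log(1+u)\ge2u/(2+u)$ for $u\ge0$, and then Cauchy–Schwarz:

$$\int2\log\Big(1+\frac{z^2}\omega\Big)\ge\int\frac{4z^2}{2\omega+z^2}\ge\frac{b^2/3}{1+3\int z^2}\ge\frac{b^2}3-b^2\int z^2.$$

Here $\int z^2=b^2/30-b\beta/12+\int\zeta^2$, and $b^2\int\zeta^2\le\eta^2/16$ because $|b|\le3/2$.

When the two parts are added, the terms in $b^4$ cancel:

$$J-\frac23b^2\ge\frac{15}{16}\eta^2+\frac34b^3\beta+\frac{b^6}{225}\ge41\beta^2+\frac34b^3\beta+\frac{b^6}{225}.$$

The last expression is nonnegative, since $9/16<4\cdot41/225$. ∎
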